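# Score Compression in Recalibrated Routing: Minimax Regret and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Recalibrated routing sends each item to an LLM judge and thresholds a regression score fitted to the judge's output. The score may be misspecified as long as its population version reproduces the optimal decisions. The known $F_\beta$ regret bound then contains a term $n^{-(1+\alpha)/(2\nu)}$, where $\alpha$ is the margin exponent and $\nu$ measures compression of the score near its cutoff. We ask whether this term reflects a shortage of data or of computation. We determine the minimax regret over all learners, up to constants, in every dimension $D\ge3$. When compression dominates, the dimension-free exponent is $2(1+\alpha)/(2+\alpha+2\nu)$, which is strictly better than the known one. However, if learning parity with noise is hard, no polynomial-time learner improves the known exponent once the dimension is any positive power of $n$. There is also a range of quality gaps in which the data identify the better of two judges, but no efficient learner beats a coin flip in the worst case.

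## 1 Introduction

A router for LLM judges must decide which judge to call and how to turn its output into a label. ReCal-Route (Anonymous, 2027) handles the second decision by fitting a ridge or logistic regression and tuning a cutoff for $F_\beta$. Its analysis replaces correct specification with *decision alignment*: some cutoff of the population score gives the optimal rule. An aligned score can still be *compressed*. An item whose posterior is at distance $\delta$ from the optimal threshold may have a score only $\delta^\nu$ from the cutoff. Under a margin condition with exponent $\alpha$ (Tsybakov, 2004), the regret of the final decision is of order
$$n^{-(1+\alpha)/(2+\alpha)}+n^{-(1+\alpha)/(2\nu)}.$$
The second term dominates when $2\nu>2+\alpha$. It also appears in the bound of Vu et al. (2027), which allows learned context partitions.

Existing results leave this term unexplained in two respects. First, the matching lower bound of Anonymous (2027, Theorems 3 and 6) concerns learners that threshold one prescribed fit. As its authors point out, it does not cover learners that revisit the features. One can instead ignore the fit and search over halfspaces in dimension $D$. The optimal rate for classification error is then $(D/n)^{(1+\alpha)/(2+\alpha)}$ (Massart and Nédélec, 2006; Hanneke et al., 2026), which is vacuous for large embeddings. Neither approach determines what the data permit under alignment.

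Second, it is not known what an efficient learner can achieve. Noisy halfspaces are hard to learn in general (Kalai et al., 2008; Diakonikolas et al., 2022). Alignment is a strong additional promise, because a known strongly convex program recovers the optimal coefficients at rate $n^{-1/2}$. Those hardness results do not address this promise.

**Contributions.** **(i) Method:** We perturb the fitted coefficients with Gaussian noise and select by empirical $F_\beta$. Using $N$ perturbations per scale replaces $n$ by $n\log N$ in the compression term. **(ii) Minimax rate:** For suitable $N$, this procedure is optimal among all learners, without logarithmic loss. The dimension-free exponent is the harmonic mean of the two exponents above. **(iii) Computation:** Under polynomial hardness of learning parity with noise (LPN), the exponent of ReCal-Route is the best possible in polynomial time. **(iv) Judge selection:** The barrier persists when the learner only has to name the better judge. Table 1 summarizes the rates.

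*Table 1: Optimal regret exponents when $2\nu>2+\alpha$, omitting the cost of nearly tied routers.*

| Learners | Dimension | Exponent | $\alpha=1,\ \nu=3$ |
|---|---|---|---|
| All | Fixed | $(1+\alpha)/(2+\alpha)$ | $2/3$ |
| All | Unrestricted | $2(1+\alpha)/(2+\alpha+2\nu)$ | $4/9$ |
| Polynomial time, under LPN | $n^c$, any $c>0$ | $(1+\alpha)/(2\nu)$ | $1/3$ |

Several ingredients have precedents. Our Gaussian change of measure comes from PAC-Bayesian margin analysis (Langford and Shawe-Taylor, 2002), and Ben-David and Simon (2000) trade running time against margin. Lemma 2 adapts an argument of Anonymous (2027). Noisy parities were used for hardness of agnostic learning by Feldman et al. (2006) and Kalai et al. (2008). Lifting polynomial thresholds to halfspaces is standard (e.g., Diakonikolas et al., 2022), and computationally constrained minimax rates follow Berthet and Rigollet (2013). In a different model, Huang et al. (2027) show that a surrogate with the correct sign can be too small to be informative. Our main new tool is Lemma 3, which embeds a noisy halfspace problem so that the population convex fit is *exactly* optimal while the sample reveals little about it.

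## 2 Framework

### 2.1 Training data

An item has a label $Y\in\{0,1\}$ and a context $Z$. Calling plan $a$ from a fixed finite set $\mathcal A$ returns a prediction $X_a$ at cost $C_a$. Each of the $n$ training records contains $(Y,Z,(X_a,C_a)_{a\in\mathcal A})$. A router $\pi$ maps contexts to plans and belongs to a fixed finite class $\Pi$. Its mean cost is $C_\pi$. A policy $(\pi,h)$ adds a binary rule $h$ of $(Z,X_{\pi(Z)})$.

### 2.2 Classification metric and regret

Put $w=1+\beta^2$, $\rho=\mathbb EY$, and $p_\pi=\mathbb P(Y=1\mid Z,X_{\pi(Z)})$. The value of a policy is
$$F_\beta(\pi,h)=\frac{w\,\mathbb E[Yh]}{\mathbb Eh+\beta^2\rho}.$$
For every $\tau$,
$$(\mathbb Eh+\beta^2\rho)\{F_\beta(\pi,h)-w\tau\}=w\{\mathbb E[(p_\pi-\tau)h]-\beta^2\rho\tau\}.$$
Hence the best rule for $\pi$ is $h^\star_\pi=\mathbf 1\{p_\pi>\tau_\pi\}$, with value $V_\pi=w\tau_\pi$, where $\tau_\pi$ is the unique solution of
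$$\mathbb E(p_\pi-\tau)_+=\beta^2\rho\tau. \tag{1}$$
With $S_\pi=|p_\pi-\tau_\pi|$ and $\mathcal L_\pi(h)=\mathbb E[S_\pi\mathbf 1\{h\ne h_\pi^\star\}]$, the same calculation gives the standard identity
$$V_\pi-F_\beta(\pi,h)=\frac{w\,\mathcal L_\pi(h)}{\mathbb Eh+\beta^2\rho}\ \ge\ \mathcal L_\pi(h). \tag{2}$$

For a budget $B$, let $V^\star=\max_{\pi:C_\pi\le B}V_\pi$ and $\Delta_\pi=V^\star-V_\pi$. The regret, denoted $\mathrm{Reg}$, is $V^\star-F_\beta(\pi,h)$ if $C_\pi\le B$, and $1$ otherwise.

### 2.3 Recalibration scores

Plan $a$ has features $\Phi_a=\Phi_a(Z,X_a)\in\mathbb R^D$ and loss
$$\ell_a(\theta)=\Psi(\theta^\top\Phi_a)-Y\theta^\top\Phi_a+\tfrac\lambda2\|\theta\|^2. \tag{3}$$
Here $\lambda>0$ is fixed, any intercept is also penalized, and $\psi=\Psi'$ is nondecreasing and 1-Lipschitz. This covers ridge and logistic regression.

Let $\theta_a^\star$ minimize $\mathbb E\ell_a$, and stack these vectors into $\theta^\star$. Let $\Phi_\pi$ contain $\Phi_{\pi(Z)}$ in block $\pi(Z)$ and zeros elsewhere. The population score of router $\pi$ is $\theta^{\star\top}\Phi_\pi$.

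## 3 Method

The procedure has one tuning parameter, an integer $N$ that is either $0$ or at least $n$. Set $M=1$ in the first case and $M=\log N$ in the second. Split the data into three parts of nearly equal size.

**Step 1: pilot fit.** On the first part, minimize the empirical average of (3) for each plan to obtain $\widehat\theta$.

**Step 2: perturbation.** With independent standard Gaussian vectors $G_{ij}$ and scales $\sigma_j=2^j/\sqrt{nM}$, form
$$\Theta=\{\widehat\theta\}\cup\{\widehat\theta+\sigma_jG_{ij}:1\le i\le N,\ 0\le j\le\lceil\log_2n\rceil\}.$$

**Step 3: choosing a score and cutoff.** For each router, let $\widehat h_\pi$ maximize empirical $F_\beta$ on the second part among the rules $\mathbf 1\{\theta^\top\Phi_\pi>t\}$ with $\theta\in\Theta$ and $t\in\mathbb R$. We set $0/0=0$.

**Step 4: choosing a router.** On the third part, discard routers with empirical cost above $B-\kappa/2$, where $\kappa$ is the slack in Assumption 4 below. Return the remaining policy $(\pi,\widehat h_\pi)$ with the largest empirical $F_\beta$, or any policy if none remains.

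We call this procedure *Perturb-Route*. It uses $(N+1)\,\mathrm{poly}(n,D)$ operations, since computing the pilot to accuracy $n^{-1/2}$ suffices. For $N=0$, it is a sample-split analogue of ReCal-Route.

## 4 Theory

We use the conditions of Anonymous (2027), allowing $D$ to grow with $n$.

**Assumption 1.** *Records are i.i.d., $\rho\ge\rho_0>0$, $0\le C_a\le c_{\max}$, and $\|\Phi_a\|\le2$.*

**Assumption 2.** *Each $\pi\in\Pi$ has a cutoff $t_\pi$ with $\mathbf 1\{\theta^{\star\top}\Phi_\pi>t_\pi\}=h_\pi^\star$ almost surely.*

**Assumption 3.** *Put $\bar S_\pi=|\theta^{\star\top}\Phi_\pi-t_\pi|$. There are $L,r_0,\alpha,\nu>0$ and $p>1$ such that, for all $\pi$, $0<u\le r_0$, and $x\ge1$,*
$$\mathbb P(S_\pi\le u)\le Lu^\alpha,\qquad \mathbb P(\bar S_\pi\le u)\le Lu^{\alpha/\nu},\qquad \mathbb P(\bar S_\pi\le u,\ S_\pi>xu^{1/\nu})\le Lu^{\alpha/\nu}x^{-p}.$$

**Assumption 4.** *There are $\kappa,\gamma>0$, $0<c_\Delta\le C_\Delta$, and a nonempty $\Pi_0\subseteq\Pi$ with the following property. Each $\pi\in\Pi_0$ has $C_\pi\le B-\kappa$ and $\Delta_\pi\in\{0\}\cup[c_\Delta n^{-\gamma},C_\Delta n^{-\gamma}]$. Every other router with $C_\pi\le B$ has $\Delta_\pi\ge c_\Delta$.*

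We measure $\bar S_\pi$ before applying a probability link. The remark in Appendix B.2 explains why this makes no difference for ridge and logistic regression.

Let $\mathcal P_{n,D}$ be the class of laws satisfying Assumptions 1–4 with fixed constants. Unspecified constants never depend on $n$, $D$, or $N$, and $n$ is always sufficiently large. Write
$$k=\frac{1+\alpha}{\nu},\qquad \omega=\frac{1+\alpha}{2+\alpha},\qquad \Gamma_n=\mathbf 1\{\gamma\ge1/2\}\,n^{-\gamma}.$$
The rate of ReCal-Route is $n^{-k/2}+n^{-\omega}+\Gamma_n\asymp n^{-r_{\alpha,\nu,\gamma}}$, which defines the exponent $r_{\alpha,\nu,\gamma}$.

Our upper bounds hold for every choice of plans and routers. Lower bounds concern the *two-plan design*: the context is constant, there are two plans of cost at most $B-\kappa$, and $\Phi_a=X_a$. For these bounds we take $L\ge1$, $\rho_0\le1/4$, and $r_0$ below a constant depending on $\beta$ and the loss.

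### 4.1 Regret bound: trading computation for accuracy

The first theorem quantifies the benefit of perturbation. Its proof is in Appendix A.

**Theorem 1.** *Perturb-Route satisfies*
$$\sup_{P\in\mathcal P_{n,D}}\mathbb E\,\mathrm{Reg}\le C\left\{(nM)^{-k/2}+\left(\frac{\min\{D,M\}}n\right)^{\omega}+\Gamma_n\right\}. \tag{4}$$

Suppose $2\nu>2+\alpha$ and $\gamma<1/2$. Taking $N=n$ gives regret $O((n\log n)^{-k/2})$ in polynomial time, which is already of smaller order than $n^{-r_{\alpha,\nu,\gamma}}$. A polynomial improvement from (4) requires $\log N$ to be a power of $n$.

### 4.2 Minimax regret in every dimension

The first two terms of (4) balance at the effective dimension
$$D_n=\max\left\{1,\ n^{(2\nu-2-\alpha)/(2\nu+2+\alpha)}\right\}.$$
The next theorem shows that this balance is optimal. Its proof is in Appendix B.

**Theorem 2.** *In the two-plan design, uniformly over $D\ge3$,*
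$$\inf_{\text{learners}}\ \sup_{P\in\mathcal P_{n,D}}\mathbb E\,\mathrm{Reg}\ \asymp\ \left(\frac{\min\{D,D_n\}}n\right)^{\omega}+\Gamma_n. \tag{5}$$
*The infimum is over all randomized learners with arbitrary terminal rules. For a suitable $N$, Perturb-Route attains the upper bound in every design.*

When $2\nu>2+\alpha$ and $D\ge D_n$, the first term equals $n^{-2(1+\alpha)/(2+\alpha+2\nu)}$. Thus, whenever the compression term dominates the known bound, it exceeds the minimax regret by a power of $n$, regardless of dimension.

### 4.3 Optimal regret in polynomial time

For $I\subseteq[m]$, let $\chi_I(z)=\prod_{i\in I}z_i$. An *LPN example* with bias $\vartheta\in(0,1)$ is a pair $(z,y)\in\{\pm1\}^m\times\{\pm1\}$ with $z$ uniform and $\mathbb E[y\mid z]=\vartheta\chi_I(z)$. A *null example* is uniform. The *advantage* of a circuit is the difference between its acceptance probabilities on independent LPN examples sharing one uniformly random $I$ and on independent null examples.

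**Assumption 5** (LPN; see Blum et al., 1993). *For some fixed $\vartheta$, every family of circuits of size polynomial in $m$ has advantage eventually smaller than every inverse polynomial.*

The *subexponential version* asserts that, for some $\zeta>0$ and all large $m$, circuits of size $2^{m^\zeta}$ have advantage at most $2^{-m^\zeta}$.

A *learner of size $T$* is a circuit of size $T$ that computes its router from the sample and a random seed. It computes its decision from these inputs and the selected plan's prediction. It need not use linear rules or the loss (3). The features in our hard instances have $O(\log m)$ bits per coordinate.

**Theorem 3.** *Consider the two-plan design.*

*(i) Suppose Assumption 5 holds and $D\ge n^c$ for some $c>0$. For every $\epsilon>0$, every learner of size polynomial in $n$ satisfies, for all large $n$,*
$$\sup_{P\in\mathcal P_{n,D}}\mathbb E\,\mathrm{Reg}\ge n^{-r_{\alpha,\nu,\gamma}-\epsilon}.$$

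*(ii) Under the subexponential version, there is $C$ such that, for all large $n$, all $T\ge n$, and all $D\ge(\log T)^C$, every learner of size $T$ satisfies*
$$\sup_{P\in\mathcal P_{n,D}}\mathbb E\,\mathrm{Reg}\ge n^{-k/2}(\log T)^{-C}.$$

The proof is in Appendix C. For $D$ polynomial in $n$, part (i) and Theorem 1 identify $r_{\alpha,\nu,\gamma}$ as the optimal polynomial-time exponent. Part (ii) shows that the polylogarithmic return to computation in (4) is necessary, up to the power of the logarithm.

### 4.4 Identifying the better judge

Naming the better judge might be easier than learning how to use its output. The next theorem, also proved in Appendix C, shows that it faces the same barrier.

**Theorem 4.** *Let $0<\gamma<1/2$ and $n^c\le D\le n^{\alpha/(2+2\alpha)}$ for some $c>0$.*

*(i) With $N$ as in Theorem 2, Perturb-Route selects an optimal feasible router with probability tending to one, uniformly over $\mathcal P_{n,D}$.*

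*(ii) If $\gamma<k/2$, the same holds with $N=0$.*

*(iii) If $\gamma>k/2$ and Assumption 5 holds, then in the two-plan design every polynomial-size learner satisfies*
$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_{n,D}}\mathbb P(\widehat\pi\text{ is optimal})\le\tfrac12.$$

The range in (iii) is nonempty exactly when $\nu>1+\alpha$. Within each hard family used for Theorems 2–4, all laws have the same joint distribution of judge outputs. Additional unlabeled items therefore do not remove any of the lower bounds.

## 5 Conclusion and Limitations

Score compression has a statistical cost, given by (5), and a larger computational cost. Under LPN, thresholding a convex fit has the best exponent available to efficient learners in polynomially growing dimension, although the data support a faster rate.

The computational bounds are conditional, and the powers of the logarithm in Theorems 1 and 3(ii) do not match. The optimal $N$ depends on $\alpha$ and $\nu$. We assume a fixed penalty, a fixed finite router class, and budget slack. Our results concern the worst case, and we have not measured compression in deployed judges.

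## A Proof of Theorem 1

### A.1 Preliminary bounds

Fix a router and omit its index. Write $P$ for population expectation and $\mathbb P_n$ for the average over the relevant part of the sample. Splitting changes only constants. Put $b=\alpha/(1+\alpha)$, so that $\omega=1/(2-b)$. For all $u>0$ and all rules $h$,
$$P(S\le u)\le Cu^\alpha,\qquad P(h\ne h^\star)\le C\mathcal L(h)^b,\qquad P[S\mathbf 1\{\bar S\le u\}]\le Cu^k. \tag{6}$$
The second bound follows by optimizing $P(h\ne h^\star)\le Cu^\alpha+\mathcal L(h)/u$ over $u$. For $u\le r_0$, the left side of the third is at most
$$u^{1/\nu}\Big\{P(\bar S\le u)+\int_1^\infty P(\bar S\le u,\ S>xu^{1/\nu})\,dx\Big\}\le Cu^k.$$
Enlarging $C$ covers $u>r_0$.

For a fixed rule with empirical value $\widehat F\in[0,1]$ and population value $F$,
$$(Ph+\beta^2\rho)(\widehat F-F)=w(\mathbb P_n-P)(Yh)-\widehat F\,(\mathbb P_n-P)(h+\beta^2Y).$$
Hoeffding's inequality therefore gives
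$$\mathbb P(|\widehat F-F|>u)\le Ce^{-cnu^2}. \tag{7}$$

**Lemma 1.** *The error $E_n=\|\widehat\theta-\theta^\star\|$ satisfies $E_n\le C$ and $\mathbb P(\sqrt nE_n>u)\le Ce^{-cu^2}$.*

*Proof.* The empirical and population objectives are $\lambda$-strongly convex. The distance from any point to a minimizer is thus at most the gradient norm at that point divided by $\lambda$. Applying this at zero bounds $\|\widehat\theta_a\|$ and $\|\theta^\star_a\|$ by $2(1+|\psi(0)|)/\lambda$. Applying it at $\theta_a^\star$ gives
$$\|\widehat\theta_a-\theta_a^\star\|\le\|\mathbb P_n\nabla\ell_a(\theta_a^\star)\|/\lambda.$$
The summands are centered and bounded in norm, so the right side has mean at most $C/\sqrt n$. The bounded-differences inequality and a union bound over plans finish the proof. □

### A.2 Empirical maximization over a VC class

The next lemma follows the decomposition by posterior margin in Anonymous (2027, Appendix A.4). We track the dimension and obtain a bound in expectation.

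**Lemma 2.** *Let $\mathcal H$ be a fixed class of VC dimension at most $K$, where $K\ge1$. If $\widehat h$ maximizes empirical $F_\beta$ over $\mathcal H$, then for every $h_0\in\mathcal H$,*
$$\mathbb E\mathcal L(\widehat h)\le C\{\mathcal L(h_0)+(K/n)^\omega\}.$$

*Proof.* We use two inequalities for $\Omega=\sup_f|(\mathbb P_n-P)f|$, where $|f|\le\mathbf 1_A$ and $Pf^2\le s^2$.

First, suppose $s^2\le P(A)$ and the $L_2(Q)$ covering numbers at radius $\epsilon\sqrt{Q(A)}$ are at most $(C/\epsilon)^{CK}$ for all finitely supported $Q$ and $0<\epsilon\le1$. Corollary 5.1 of Chernozhukov et al. (2014) gives
$$\mathbb E\Omega\le C\big\{\sqrt{Ks^2l/n}+Kl/n\big\},\qquad l=\log\{eP(A)/s^2\}. \tag{8}$$
Second, Bousquet (2002) gives
$$\mathbb P(\Omega>\mathbb E\Omega+x)\le\exp\{-cnx^2/(s^2+\mathbb E\Omega+x)\}. \tag{9}$$

*Local fluctuations.* Put $q=(K/n)^\omega$ and define
$$\Omega(h)=\max\{|(\mathbb P_n-P)(h-h^\star)|,\ |(\mathbb P_n-P)Y(h-h^\star)|\},\qquad \Omega_u=\sup_{h\in\mathcal H:\,\mathcal L(h)\le u}\Omega(h),$$
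with an empty supremum equal to zero. For $q\le u\le2$, let $y=u^{1/(1+\alpha)}$, $A_0=\{S\le y\}$, and $A_j=\{2^{j-1}y<S\le2^jy\}$ for $j\ge1$. At most $C\log(4/u)$ of these sets are nonempty. If $\mathcal L(h)\le u$, then
$$P(A_j)\le C2^{\alpha j}u^b,\qquad P(A_j\cap\{h\ne h^\star\})\le C2^{-j}u^b.$$
Apply (8) on each $A_j$ of positive mass, with $s^2=\min\{P(A_j),C2^{-j}u^b\}$, so that $l\le C(j+1)$. The covering condition is the usual VC bound under $Q(\cdot\mid A_j)$. Summing over $j$ yields
$$\mathbb E\Omega_u\le C\sqrt{Ku^b/n}+CK\log^2(4/u)/n\le Cu(q/u)^{1-b/2}+Cq.$$
Hence $\mathbb E\Omega_u\le u/32$ for $C_1q\le u\le2$, where $C_1$ is a large constant. We may assume $C_1q\le1$, since otherwise the lemma is trivial.

*Peeling.* For these $u$, (6) and (9) give
$$\mathbb P(\Omega_u>u/16+x)\le\exp\{-cnu^{1-b}(u+x)\}.$$
Integrating over $x\ge0$ and using $nq^{2-b}=K\ge1$ gives $\mathbb E(\Omega_u-u/16)_+\le Cqe^{-cu/q}$. Take $u_j=2^jC_1q$ for $j\ge0$, stopping at the first value that is at least one. Then
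$$R:=\sup_{h\in\mathcal H}\{\Omega(h)-\mathcal L(h)/8\}_+\le\Omega_{u_0}+\sum_{j\ge1}(\Omega_{u_j}-u_j/16)_+,$$
so $\mathbb ER\le Cq$.

*Comparison.* Let $f_0$ be the empirical value of $h_0$. Optimality of $\widehat h$ implies $\mathbb P_n[(wY-f_0)(\widehat h-h_0)]\ge0$. Also, $P[(wY-V)(h-h^\star)]=-w\mathcal L(h)$ for every $h$. Together with (6), these facts give
$$\mathcal L(\widehat h)\le\mathcal L(h_0)+2\Omega(\widehat h)+2\Omega(h_0)+C|f_0-V|\{\mathcal L(\widehat h)^b+\mathcal L(h_0)^b\}.$$
By the definition of $R$ and Young's inequality,
$$\mathcal L(\widehat h)\le C\{\mathcal L(h_0)+R+|f_0-V|^{1+\alpha}\}.$$
By (2) and (7), the last term has mean at most $C\{\mathcal L(h_0)+n^{-(1+\alpha)/2}\}$. Since $n^{-(1+\alpha)/2}\le q$, the lemma follows. □

### A.3 Completing the proof

**The list contains a good score.** Write $h_\theta=\mathbf 1\{\theta^\top\Phi_\pi>t_\pi\}$. This rule can differ from $h^\star$ only where $\bar S\le|(\theta-\theta^\star)^\top\Phi_\pi|$. For $N=0$, (6) and Lemma 1 therefore give $\mathbb E\mathcal L(h_{\widehat\theta})\le Cn^{-k/2}$.

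Now let $N\ge n$ and condition on $\widehat\theta$. For $\sigma>0$, put $Q^\star=\mathcal N(\theta^\star,\sigma^2\mathrm{Id})$ and $\widehat Q=\mathcal N(\widehat\theta,\sigma^2\mathrm{Id})$. With an independent scalar standard Gaussian $G$,
$$\int\mathcal L(h_\theta)\,dQ^\star(\theta)\le\mathbb E[S\mathbf 1\{\bar S\le2\sigma|G|\}]\le C_2\sigma^k.$$
Thus $\mathcal G=\{\theta:\mathcal L(h_\theta)\le2C_2\sigma^k\}$ has $Q^\star(\mathcal G)\ge1/2$. By Cauchy–Schwarz,
$$\tfrac14\le\widehat Q(\mathcal G)\int(dQ^\star/d\widehat Q)^2\,d\widehat Q=\widehat Q(\mathcal G)\,e^{E_n^2/\sigma^2}.$$

Take the smallest $j\ge0$ with $4^j\ge2nE_n^2$. Since $E_n\le C$, the scale $\sigma_j$ occurs in Step 2. At this scale, $\widehat Q(\mathcal G)\ge N^{-1/2}/4$, so all $N$ draws miss $\mathcal G$ with probability at most $e^{-\sqrt N/4}$. Moreover, $\sigma_j\le(1+3\sqrt nE_n)/\sqrt{nM}$. Lemma 1 and $N\ge n$ now give
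$$\mathbb E\min_{\theta\in\Theta}\mathcal L(h_\theta)\le C(nM)^{-k/2}.$$

**Selecting the score.** On $s$ points, the rules in Step 3 produce at most $|\Theta|(s+1)$ labelings. They are also affine halfspaces in dimension $|\mathcal A|D$. Their VC dimension is thus at most $C\min\{D,M\}$. Put $R_\pi=V_\pi-F_\beta(\pi,\widehat h_\pi)$. Applying Lemma 2 conditionally on $\Theta$, and then (2), bounds $\mathbb ER_\pi$ by a constant times the first two terms in (4).

**Selecting the router.** Except with probability $Ce^{-cn}$, all empirical costs are within $\kappa/2$ of their means. An optimal router $\pi^\star\in\Pi_0$ is then retained, and $\widehat\pi$ is feasible.

Let $\Xi$ be the largest absolute error among the empirical values in Step 4. We have $\Delta_{\widehat\pi}\le R_{\pi^\star}+2\Xi$, so either $\Delta_{\widehat\pi}<4\Xi$ or $\Delta_{\widehat\pi}\le2R_{\pi^\star}$. Consequently,
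$$\mathrm{Reg}\le3\sum_\pi R_\pi+\sum_{\pi:C_\pi\le B}\Delta_\pi\mathbf 1\{\Delta_\pi<4\Xi\}.$$
By (7), the last sum has mean at most $C\sum_{\pi:C_\pi\le B}\Delta_\pi e^{-cn\Delta_\pi^2}$. Assumption 4 bounds this by $C(\Gamma_n+n^{-1})$, which proves (4). □

## B Aligned Instances and Proof of Theorem 2

### B.1 An embedding lemma

We place a difficult classification problem on a set of small mass. We then adjust label probabilities on easy points, without changing their optimal decisions, until the desired coefficients solve the population first-order equations.

A *core* consists of a mean-zero law $H$ on the unit ball of $\mathbb R^d$, a function $g$, and coefficients $(v_0,v)$. On the support of $H$, we require
$$0<g_0\le|g(W)|\le1,\qquad \operatorname{sgn}\{g(W)\}\,(v_0+v^\top W)\ge1.$$
Let $\Lambda$ bound $|v_0|$, $\|v\|_\infty$, and $|v^\top W|$ on this support. Choose $\delta>0$ and $0<\mu\le(g_0\delta)^\alpha$. Set $r=\delta^\nu$ and
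$$\eta_0=\frac1{4w},\qquad \tau=\frac1{1+\beta^2(1+\eta_0)},\qquad \eta=\eta_0+\frac{2\mu}{1-\mu}\left\{\frac{\delta\,\mathbb E_Hg_+}{\beta^2\tau}-\tau-\delta\,\mathbb E_Hg\right\}. \tag{10}$$
Note that $2\eta_0<\tau<1$. For $\xi\in\mathbb R^d$, define a law of $Y$ and $\Phi=(1,U,W)$ as follows, where $e_j$ are the coordinate vectors.

| $U$ | Probability | Law of $W$ | $\mathbb P(Y=1\mid U,W)$ |
|---|---|---|---|
| $1$ | $(1-\mu)/2$ | $W=0$ | $1$ |
| $0$ | $\mu$ | $H$ | $\tau+\delta g(W)$ |
| $-1$ | $(1-\mu)/2$ | Uniform on $\{\pm e_j\}_{j\le d}$ | $\eta+\xi^\top W$ |

We pad $\Phi$ with zeros when $D>d+2$.

**Lemma 3.** *Put $\varepsilon=d\{r\Lambda+\mu\delta\|\mathbb E_H[gW]\|_\infty\}$. Suppose $\delta+\mu+\varepsilon$ is below a constant depending only on $\beta$ and the loss. Then there is $\xi$ with $\|\xi\|_\infty\le C\varepsilon$ for which this law satisfies Assumptions 1–3 and has optimal threshold $\tau$.*

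*Proof.* *The population fit.* The law of $\Phi$ and the moments $\mathbb EY$ and $\mathbb E[YU]$ do not involve $\xi$. We may therefore define $(\theta_0,\theta_1)$, independently of $\xi$, as the minimizer of
$$\mathbb E\Psi(\theta_0+\theta_1U+rv^\top W)-\theta_0\mathbb EY-\theta_1\mathbb E[YU]+\tfrac\lambda2(\theta_0^2+\theta_1^2). \tag{11}$$
Then set
$$\xi=\frac{2d}{1-\mu}\Big\{\lambda rv+\mathbb E[\psi(\theta_0+\theta_1U+rv^\top W)W]-\mu\delta\,\mathbb E_H[gW]\Big\}. \tag{12}$$
Since $\mathbb E[W\mid U]=0$ and $\psi$ is 1-Lipschitz, each coordinate of the middle expectation has magnitude at most $r\Lambda$. Hence $\|\xi\|_\infty\le C\varepsilon$. Also $\eta=\eta_0+O(\mu)$. The table thus defines a valid law, with posterior in $[\eta_0/2,3\eta_0/2]$ on $U=-1$, and $\rho\ge1/4$.

We have
$$\mathbb E[YW]=\mu\delta\,\mathbb E_H[gW]+\frac{1-\mu}{2d}\,\xi.$$
By (11) and (12), the gradient of the population loss vanishes at $(\theta_0,\theta_1,rv)$. Strong convexity identifies this vector as $\theta^\star$.

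*The coefficient of $U$.* When $\mu=r=0$ and $\eta=\eta_0$, the equation for $\theta_1$ is
$$\tfrac12\{\psi(\theta_0+\theta_1)-\psi(\theta_0-\theta_1)\}+\lambda\theta_1=\mathbb E[YU]=\tfrac12(1-\eta_0). \tag{13}$$
Since $\psi$ is nondecreasing and 1-Lipschitz, this forces $\theta_1\ge3/\{8(1+\lambda)\}$. At this limiting minimizer, the gradient of the actual objective (11) is $O(\mu+r\Lambda)$. By strong convexity, the actual minimizer is within $O(\mu+r\Lambda)$ of it. In particular, $\theta_1\ge b_*:=1/\{4(1+\lambda)\}$.

*Alignment.* Using $1-\tau=\beta^2\tau(1+\eta_0)$, the definition of $\eta$ gives
$$\mathbb E(p_\pi-\tau)_+=\tfrac{1-\mu}2(1-\tau)+\mu\delta\,\mathbb E_Hg_+=\beta^2\rho\tau.$$
Thus $\tau$ is optimal by (1). For the cutoff $t=\theta_0-rv_0$,
$$\theta^{\star\top}\Phi-t=\theta_1U+r(v_0+v^\top W).$$
On $U=\pm1$, this has the sign of $U$ and magnitude at least $b_*/2$. On $U=0$, it has the sign of $g$ and magnitude at least $r$. This proves Assumption 2.

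*Margins.* Both margins are bounded below by constants on $U=\pm1$, so for small $r_0$ only $U=0$ contributes. There, $g_0\delta\le S\le\delta$ and $\bar S\ge\delta^\nu$. Hence, for $u\le r_0$,
$$P(S\le u)\le\mu\mathbf 1\{u\ge g_0\delta\}\le u^\alpha,\qquad P(\bar S\le u)\le\mu\mathbf 1\{u\ge\delta^\nu\}\le u^{\alpha/\nu}.$$
Finally, $\bar S\le u$ implies $S\le u^{1/\nu}$, so the third event in Assumption 3 is empty. □

### B.2 Proof of Theorem 2

**Upper bound.** If $2\nu\le2+\alpha$, use Theorem 1 with $N=0$. Otherwise, put $d=\min\{D,D_n\}$, $M_0=n^{-1}(n/d)^{2\nu/(2+\alpha)}$, and $N=\lceil e^{M_0}\rceil$. We have $M_0\ge D_n$, with equality when $d=D_n$. Hence $N\ge n$ and $\min\{D,M\}\le2d$. Since $(nM_0)^{-k/2}=(d/n)^\omega$, Theorem 1 gives the claim.

In the next two experiments, both plans return the same features. Both gaps are then zero, so Assumption 4 holds.

**Dimension experiment.** Suppose $2\nu\ge2+\alpha$, and take $d=\lfloor\min\{D-2,D_n\}\rfloor$. For $\sigma\in\{\pm1\}^d$, use the core with $H$ uniform on $\{\pm e_j\}$, $g(W)=\sigma^\top W$, and $(v_0,v)=(0,\sigma)$. Here $g_0=\Lambda=1$. Set
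$$\delta=c_*(d/n)^{1/(2+\alpha)},\qquad \mu=\delta^\alpha.$$
The inequality $d\le D_n$ is equivalent to $ndr^2\le c_*^{2\nu}$. Since $D_n=o(n)$, we get $\delta\to0$ and $\varepsilon=dr+\mu\delta\to0$. Lemma 3 therefore applies.

By symmetry, $\eta$, $\theta_0$, and $\theta_1$ do not depend on $\sigma$. Equation (12) gives $\xi=\xi_0\sigma$ for a common $\xi_0$ with $|\xi_0|\le C(dr+\mu\delta)$. Changing $\sigma_j$ thus changes only the label probabilities at $W=\pm e_j$. These are bounded away from zero and one, so neighboring sample laws satisfy
$$\mathrm{KL}\le\frac{Cn(\mu\delta^2+\xi_0^2)}d\le C\left(\frac{n\delta^{2+\alpha}}d+ndr^2\right)\le C(c_*^{2+\alpha}+c_*^{2\nu}).$$
For small $c_*$, their total variation distance is at most $1/2$.

We now apply Assouad's argument. Averaged over $\sigma$, every learner errs at $(U,W)=(0,e_j)$ with probability at least $1/4$. Each such point has mass $\mu/(2d)$ and margin $\delta$. By (2), the average regret is at least $\mu\delta/8=c(d/n)^\omega$. Finally, $d\ge\min\{D,D_n\}/3$.

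**Boundary experiment.** This experiment and the next adapt those of Anonymous (2027, Theorem 5). Suppose $2\nu<2+\alpha$, so $D_n=1$. Take $d=1$, let $H$ be the point mass at zero, and set $v=0$ and $g\equiv v_0=\pm1$. Put $\delta=c_*n^{-1/(2+\alpha)}$ and $\mu=\delta^\alpha$.

Then $\xi=0$, and the two values of $\eta$ differ by $O(\mu\delta)$. The sample divergence is at most $Cn\mu\delta^2=Cc_*^{2+\alpha}$. The optimal decisions on $U=0$ are opposite, so for small $c_*$ the average regret is at least $\mu\delta/4=cn^{-\omega}$.

**Route experiment.** Suppose $\gamma\ge1/2$ and put $\Delta=c_\Delta n^{-\gamma}$. Let $Y$ be a fair bit. Plan $j$ returns $(1,U_j,0)$, where $U_j$ is $2Y-1$ flipped independently with probability $\eta_j$. The two laws assign $\eta_0$ and $\eta_0+\Delta$ to the two plans in opposite orders.

The rule $\mathbf 1\{U_j=1\}$ has value $1-\eta_j$. It is optimal because $\eta_j<(1-\eta_j)/w<1-\eta_j$. As in (13), the population coefficient of $U_j$ is at least $b_*$. The score is therefore aligned at its intercept, and both margins are bounded below. Both laws belong to $\mathcal P_{n,D}$.

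Their sample divergence is $O(n\Delta^2)=O(1)$. By the Bretagnolle–Huber inequality, the two probabilities of choosing the worse plan sum to at least $e^{-\mathrm{KL}}/2$. The worst-case regret is thus at least $cn^{-\gamma}$. Taking the largest applicable lower bound proves (5). □

*Remark.* The clipped identity and logistic links are 1-Lipschitz. Margin conditions on the probability scale, with a cutoff in $(0,1)$, therefore imply Assumption 3. Conversely, for ridge and logistic loss, the link has derivative bounded below in a fixed neighborhood of each cutoff in our hard instances. For ridge loss, this follows from the limiting values $\theta_0=\rho/(1+\lambda)$ and $\theta_0+\theta_1\le1/(1+\lambda)$. The hard instances thus also satisfy the conditions on the probability scale, after changing $L$ and $r_0$.

## C Proofs of Theorems 3 and 4

Throughout, $m$ is a large power of two. A secret $I\subseteq[m]$ is *balanced* if $|I|=m/2$.

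### C.1 A core built from noisy parity

**Lemma 4.** *Fix $\epsilon>0$. Suppose a circuit of size $T$ accepts LPN examples with a uniform balanced secret with probability at least $\epsilon$ more than it accepts null examples. Then a circuit of size $\mathrm{poly}(T,m)$ has advantage at least $c_\epsilon/\sqrt m$ for a uniform secret.*

*Proof.* Let $a_0$ be the null acceptance probability. At least an $\epsilon/2$ fraction of balanced secrets have acceptance probability at least $a_0+\epsilon/2$. Run the circuit on $\lceil Cm/\epsilon^2\rceil$ independent batches, and accept if the acceptance frequency exceeds $a_0+\epsilon/4$. This test accepts with probability at most $2^{-m}$ under the null, and at least $1/2$ for each of those secrets. A uniform secret is balanced with probability at least $1/\sqrt{2m}$. □

For balanced $I$ and uniform $x\in\{\pm1\}^m$, define
$$\Sigma_I(x)=\sum_{i\in I}x_i,\qquad G_I(x)=\tfrac12\chi_I(x)\{1-\Sigma_I(x)^2/m^2\}.$$
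The second factor makes $G_I$ largest exactly where $\Sigma_I=0$, a set defined by a quadratic threshold. The next lemma inserts this factor without knowing $I$.

**Lemma 5.** *There is an efficient randomized map, not depending on $I$, that turns an LPN example into $(x,y')\in\{\pm1\}^m\times\{\pm1\}$ with $x$ uniform and $\mathbb E[y'\mid x]=\vartheta G_I(x)$. It maps null examples to null examples.*

*Proof.* With probability $1/2$, return $(z,y)$. Otherwise, draw $i,j\in[m]$ and signs $s,s'$ independently and uniformly. Obtain $x$ from $z$ by multiplying coordinate $i$ by $s$ and then coordinate $j$ by $s'$. Return $(x,y')$ with $y'=-ss'x_ix_jy$.

In the second branch, $x$ is uniform and independent of $(i,j,s,s')$, and
$$\chi_I(z)=\chi_I(x)\,s^{\mathbf 1\{i\in I\}}(s')^{\mathbf 1\{j\in I\}}.$$
Averaging over the signs gives $\mathbb E[y'\mid x,i,j]=-\vartheta\chi_I(x)x_ix_j\mathbf 1\{i,j\in I\}$, including when $i=j$. Averaging over the indices gives $-\vartheta\chi_I(x)\Sigma_I(x)^2/m^2$. Mixing the two branches proves the first claim. Under the null, $y'$ remains an independent fair sign. □

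**The core.** Put $d=\binom m2$ and $W(x)=(x_ix_j/m)_{i<j}$, and let $H$ be the law of $W(x)$. It has mean zero and is supported on the unit ball. Set
$$g=G_I-\tfrac12+m^{-2},\qquad v_0=2-m/2,\qquad v_{ij}=-2m\mathbf 1\{i,j\in I\}.$$
Since $|I|$ is even, $g$ is a function of $W$. Also $v_0+v^\top W=2-\Sigma_I^2$.

If $\Sigma_I=0$, exactly $m/4$ coordinates in $I$ are negative, so $\chi_I=1$ and $g=m^{-2}$. Otherwise $|\Sigma_I|\ge2$ and $-1\le g\le-m^{-2}$. This is therefore a core with $g_0=m^{-2}$ and $\Lambda=m^2$.

Let $p_m=\mathbb P(\Sigma_I=0)\ge m^{-1/2}$. Because $\chi_I$ is orthogonal to all polynomials of degree at most four,
$$\mathbb E_Hg=-\tfrac12+m^{-2},\qquad \mathbb E_H[gW]=0.$$
Moreover, $\mathbb E_Hg_+=p_m/m^2$.

**The embedding.** Take
$$r=m^{-5}n^{-1/2},\qquad \delta=r^{1/\nu},\qquad 0<\mu\le\bar\mu:=(\delta/m^2)^\alpha.$$
Lemma 3 gives an aligned law $P_I$ with $\|\xi\|_\infty\le C/(m\sqrt n)$. The parameter $\eta$ and the law of $(U,Y)$ do not depend on $I$. Let $\widetilde P_I$ be the same law with $\xi$ replaced by zero. Pinsker's inequality gives
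$$\mathrm{TV}(P_I^n,\widetilde P_I^n)\le C\sqrt n\,\|\xi\|_\infty\le C/m. \tag{14}$$
Thus the adjustment that creates alignment is nearly undetectable from $n$ records.

**The simulator.** We can sample $\widetilde P_I$ without knowing $I$. The rows $U=\pm1$ of the table are known. On $U=0$, obtain $(x,y')$ from Lemma 5, set $W=W(x)$, and draw
$$Y\sim\mathrm{Bernoulli}\big\{\tau+\delta(y'/\vartheta-\tfrac12+m^{-2})\big\}.$$
This is a valid probability for large $n$, and its conditional mean given $x$ is $\tau+\delta g$. On null examples, the simulator makes $W$ independent of $Y$ given $U$.

The real parameters are hard-wired to $O(\log(nm))$ bits. This changes the law of the whole sample by $O(1/m)$ in total variation.

### C.2 Proof of Theorem 3

Take $\mu=\bar\mu$ and $D\ge m^2$, and let both plans return the same features. Then $P_I\in\mathcal P_{n,D}$. With $K_0=5k+2\alpha+3$ and $m$ large,
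$$\frac{\bar\mu\delta p_m}{100m^2}\ge\frac{r^km^{-2\alpha-5/2}}{100}\ge n^{-k/2}m^{-K_0}. \tag{15}$$

Suppose a learner of size $T$ has expected regret below $n^{-k/2}m^{-K_0}$ for every $P_I$. Let $\widehat h(x)$ be its decision at $(1,0,W(x))$. By (2),
$$\mathrm{Reg}\ge\bar\mu\delta m^{-2}\,\mathbb P_x\big(\widehat h(x)\ne\mathbf 1\{\Sigma_I(x)=0\}\big).$$
By (15) and Markov's inequality, this disagreement probability is at most $p_m/10$ with probability at least $0.9$. By (14), the same holds with probability at least $0.9-C/m$ when the learner is trained on simulated records. Since $|G_I|\le1/2$, on this event a fresh output of Lemma 5 satisfies
$$\mathbb E[\widehat h(x)y'\mid\widehat h]\ge\vartheta(p_m/2-p_m/20)=0.45\,\vartheta p_m.$$
Under the null, this expectation is zero for every $\widehat h$.

Estimate the expectation from $\lceil Cm/\vartheta^2\rceil$ fresh examples, and accept if the estimate exceeds $\vartheta p_m/4$. Since $p_m\ge m^{-1/2}$, Chebyshev's inequality makes each conditional error probability at most $0.05$ for large $C$. The two acceptance probabilities then differ by at least $1/2$. Lemma 4 yields a circuit of size $\mathrm{poly}(T,n,m)$ with LPN advantage at least $c/\sqrt m$.

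For part (i), choose $m\asymp n^{\epsilon'}$ with $\epsilon'>0$ small enough that $m^2\le D$ and $m^{K_0}\le n^\epsilon$. A polynomial-size learner with worst-case expected regret below $n^{-k/2-\epsilon}$ for infinitely many $n$ would contradict Assumption 5. Theorem 2 supplies the remaining lower bound $c(n^{-\omega}+\Gamma_n)$.

For part (ii), choose $m\asymp(\log T)^{2/\zeta}$. Since $T\ge n$, the circuit has size $\mathrm{poly}(T)<2^{m^\zeta}$, contradicting the subexponential assumption. The regret is therefore at least $n^{-k/2}m^{-K_0}$, as required. □

### C.3 Proof of Theorem 4

Choosing a suboptimal or infeasible router incurs regret at least $c_\Delta n^{-\gamma}$. In part (i), Theorem 2 bounds the expected regret by $C(D/n)^\omega\le Cn^{-1/2}$. In part (ii), Theorem 1 bounds it by $C(n^{-k/2}+n^{-\omega})$. Both bounds are $o(n^{-\gamma})$, so Markov's inequality proves these parts.

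**A decoy judge.** For part (iii), let one plan return $(1,U,W)$ under $P_I$. Let the other return $(1,U,W')$. Conditionally on $U$, the vector $W'$ has the same law as $W$ and is independent of $(W,Y)$. Both plans can use the rule $h_1=\mathbf 1\{U=1\}$. By (2), its value falls short of the first plan's optimum by
$$\Delta(\mu)=\frac{w\mu\delta p_m/m^2}{(1-\mu)/2+\beta^2\rho}\le C\mu\delta.$$

Put $\tau'=F_\beta(h_1)/w=\tau-\Delta(\mu)/w$. The decoy's posteriors on $U=1,0,-1$ are $1$, $\tau+\delta\,\mathbb E_Hg$, and $\eta$. For large $n$, the middle posterior lies below $\tau'$ by at least $\delta/4$. The first lies above $\tau'$ and the last below it, each at constant distance. Thus $h_1$ thresholds the decoy's posterior at $F_\beta(h_1)/w$, and is optimal for the decoy by Section 2.2. The gap between the plans is exactly $\Delta(\mu)$.

The decoy's population fit has zero coefficient on $W'$, because $\mathbb E[W'\mid U,Y]=0$. Its remaining coefficients $(\theta_0',\theta_1')$ minimize (11) with $r=0$, so $\theta_1'\ge b_*$. The cutoff $\theta_0'+\theta_1'/2$ gives $h_1$, with score margin at least $b_*/2$. The posterior margin condition follows from $\mu\le(\delta/m^2)^\alpha\le(\delta/4)^\alpha$. Hence the decoy also satisfies Assumptions 1–3.

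**Setting the gap.** Since $\gamma>k/2$, we can choose $m\asymp n^{\epsilon'}$ with $m^2\le D$ and $n^{-k/2}m^{-K_0}\ge c_\Delta n^{-\gamma}$. The function $\Delta(\mu)$ is continuous, does not depend on $I$, and tends to zero with $\mu$. By (15), $\Delta(\bar\mu)\ge c_\Delta n^{-\gamma}$. Choose $\mu\le\bar\mu$ with $\Delta(\mu)=c_\Delta n^{-\gamma}$. Either ordering of the two plans now gives a law in $\mathcal P_{n,D}$.

**The distinguisher.** Suppose that, for some $\epsilon>0$ and infinitely many $n$, a polynomial-size learner selects the better plan with probability at least $1/2+2\epsilon$ under every law in the class. Run the simulator, append $W'$ to each record, and order the two plans by a single fair coin. Accept if the learner selects the plan carrying $W$.

Appending $W'$ cannot increase the distance in (14). For every balanced secret, the acceptance probability is therefore at least $1/2+2\epsilon-C/m$. Under the null, $W$ and $W'$ are independent and identically distributed given $(U,Y)$. The sample is then independent of the coin, so the acceptance probability is $1/2$. Since $n=\mathrm{poly}(m)$, Lemma 4 contradicts Assumption 5. □
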